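\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbb C}
\renewcommand{\H}{\mathbb H}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\Es}{\mathcal E}
\newcommand{\nats}{\mathbb N}
\newcommand{\MB}{{\rm MB}}
\newcommand{\LD}{{\rm L}}
\newcommand{\dvc}{{\rm V}^*}
\newcommand{\Maj}{{\rm Maj}}
\newcommand{\Quota}{{\rm Quota}}
\newcommand{\Bool}{{\rm Bool}}
\newcommand{\Price}{{\rm P}}
\newcommand{\tow}{{\rm tow}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Online Learning with Few Voters and\\ Two Sharp Thresholds in the Dual VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

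\begin{document}
\maketitle

\begin{abstract}
How many concepts must an online learner consult in order to make a prediction?
Hanneke, Livni, and Moran (2021) showed that a class of Littlestone dimension $\LD$ and dual VC dimension $\dvc$ can be learned with $O(\LD)$ mistakes by majority votes of $O(\dvc)$ of its concepts. We study what happens with fewer voters, and find two sharp thresholds.

The first is at exactly $\dvc$. Quota votes of $\dvc$ concepts always give a finite mistake bound, whereas arbitrary Boolean combinations of $\dvc-1$ concepts may not. At this threshold, the worst-case ratio of the mistake bound to $\LD$ is a tower of twos of height $(1+o(1))\dvc$.

The second is at $2\dvc$. Majority votes of $(2+\delta)\dvc$ concepts achieve $O_\delta(\LD)$ mistakes, whereas with $(2-\delta)\dvc$ concepts the ratio can be doubly exponential in $\dvc$, however they are combined. For majority votes we determine the whole trade-off. A finite bound is guaranteed precisely from $2\dvc+1$ voters onward, and with $2(\dvc+j)-1$ voters the worst-case ratio is $4^{\dvc/j}$, up to factors polynomial in $1+\dvc/j$.

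We also characterize, by a forbidden pattern, the classes all of whose subclasses can be learned with a common mistake bound using $k$ of their own concepts at a time.
\end{abstract}

\section{Introduction}

A standard way to overcome the limitations of proper learning is to let several concepts vote. In the realizable PAC model very few voters are needed: a majority of three empirical risk minimizers has optimal sample complexity, whatever the class \citep{ahlz24,rz26}.

Voting also works in the mistake-bound model. \citet*{hlm21} proved that any class $\C$ of Littlestone dimension $\LD$ can be learned with at most $80\LD$ mistakes by majority votes of $c\dvc$ concepts from $\C$. Here $\dvc$ is the dual VC dimension, and $c$ is an unspecified constant inherited from uniform convergence. Some dependence on $\dvc$ is easily seen to be necessary. Let the instances be the subsets $x\subseteq\nats$ of size at most $d$, and let $h_i(x)=\ind[i\in x]$ for $i\in\nats$, so that $\dvc=d$. Given any $2d$ voters, the adversary can present a set containing half of them with the label $0$. If ties go to $1$ this is a mistake, and it can be repeated forever.

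This example says little about the size of the committee, since the learner would have done well with a different voting rule. It also does not indicate how the mistake bound passes from $\infty$ to $O(\LD)$ as voters are added. This leads to our question.

\begin{framed}
\begin{center}
How many concepts must a predictor combine for online learning to be possible,\\ and how many for it to be optimal up to a constant factor?
\end{center}
\end{framed}

\paragraph{Earlier Work.}
Whether $\C$ can be learned using a given hypothesis class $\H$ is decided by the Littlestone dimension together with the dual Helly number, or strong consistency dimension, of the pair \citep{bcgs02,cf20,hlm21}. This criterion has to be evaluated separately for each $\H$. For votes, \citet*{hlm21} do so by the sparsification technique of \citet{my16}, which needs enough voters to approximate a distribution uniformly. Later work has improved the guarantees of \emph{randomized} proper learners \citep{dg22,cm26}, whose mistake bounds in general grow with the horizon. For deterministic learners, we know of no earlier result that locates either of the thresholds below.

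\subsection{Our Contribution}

We measure the cost of using only $k$ concepts per prediction by its \emph{price}: the supremum of (optimal mistake bound)$/\LD$ over Littlestone classes with $\dvc\le d$. The table summarizes the results, for fixed $\delta\in(0,1)$ and large $d$. Precise statements are in Section~\ref{sec:results}.

\begin{center}
\begin{tabular}{lll}
\toprule
Number of concepts & Price, arbitrary Boolean rule & Price, majority rule\\
\midrule
$k<d$ & $\infty$ & $\infty$\\
$k=d$ & tower of height $(1+o(1))d$ & $\infty$\\
$d<k\le(2-\delta)d$ & finite, at least $2^{2^{\Omega(\delta^2d)}}$ & $\infty$\\
$k=2d$ & finite & $\infty$\\
$k=2d+1$ & at most $4^{d+O(\log d)}$ & $4^{d\pm O(\log d)}$\\
$k\ge(2+\delta)d$ & $O_\delta(1)$ & $O_\delta(1)$\\
\bottomrule
\end{tabular}
\end{center}

\subsubsection*{Main Result I: How Many Concepts Make Learning Possible?}

A \emph{quota vote} predicts $1$ when at least $q$ of its voters do. The learner may choose $q$ anew on each round.

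\begin{framed}
\begin{center}{\bf Main Result I (Theorem~\ref{thm:first})}\end{center}
\noindent Every Littlestone class can be learned with a finite mistake bound by quota votes of $\dvc$ concepts. Some classes cannot be learned by any Boolean combinations of $\dvc-1$ concepts. The price of using $\dvc$ concepts is a tower of height $(1+o(1))\dvc$.
\end{framed}

Thus the dual VC dimension, which entered the earlier bound through a sampling argument, is exactly the worst-case number of concepts needed. The upper bound on the price uses Ramsey's theorem for hypergraphs, and the lower bound shows that its tower-type cost is real. The classes witnessing this are finite, and an unrestricted learner makes only $O(\log\dvc)$ mistakes on them.

\subsubsection*{Main Result II: How Many Concepts Make Learning Optimal?}

Bringing the price down to a constant takes twice as many concepts.

\begin{framed}
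\begin{center}{\bf Main Result II (Theorems~\ref{thm:second} and~\ref{thm:majority})}\end{center}
\noindent For every fixed $\delta>0$, majority votes of $(2+\delta)\dvc$ concepts achieve $O_\delta(\LD)$ mistakes. With $(2-\delta)\dvc$ concepts the price is at least doubly exponential in $\dvc$, even if the learner chooses an arbitrary Boolean rule on each round.
\end{framed}

In particular, if the goal is $O(\LD)$ mistakes, then no way of combining concepts needs asymptotically fewer of them than the majority vote.

\subsubsection*{Main Result III: The Price of a Small Majority}

For the majority rule we obtain nearly matching bounds for every number of voters.

\begin{framed}
\begin{center}{\bf Main Result III (Theorem~\ref{thm:majority})}\end{center}
\noindent The price of majority votes is infinite for at most $2\dvc$ voters. For $2(\dvc+j)-1$ voters, $j\ge1$, it is $4^{\dvc/j}$ up to factors polynomial in $1+\dvc/j$.
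\end{framed}

Each of the first few additional pairs of voters therefore saves an exponential factor. The price is about $4^{\dvc}$ with $2\dvc+1$ voters, and about $2^{\dvc}$ with $2\dvc+3$.

\subsubsection*{Main Result IV: A Combinatorial Characterization}

Particular classes may need far fewer than $\dvc$ concepts. To see what the obstacle is, consider $n$ concepts and integers $a+b=k$. Suppose that for every set of at most $a$ of these concepts there is an instance where exactly they say $1$, and for every set of at most $b$ there is an instance where exactly they say $0$. We call this a \emph{$k$-star}. No committee of $k$ of these concepts can distinguish the instances where nearly all $n$ say $0$ from those where nearly all say $1$.

\begin{framed}
\begin{center}{\bf Main Result IV (Theorem~\ref{thm:stars})}\end{center}
\noindent The subclasses of a Littlestone class $\C$ can be learned with a common mistake bound, each using $k$ of its own concepts per prediction, if and only if the $k$-stars in $\C$ have bounded size. In that case quota votes suffice.
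\end{framed}

The name refers to the star number of \citet{hy15}, which is defined by a similar pattern of single deviations.

\section{Formal Definitions and Main Results}\label{sec:results}

\subsection{Definitions and Notation}

A concept class $\C$ is a non-empty set of functions $\X\to\{0,1\}$. We write $[n]=\{1,\ldots,n\}$, and set $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$.

\paragraph{Online Learning.}
On round $t$, a deterministic learner selects a predictor $g_t$ from a hypothesis class $\H$, based on the past. It then receives an example $(x_t,y_t)$, and makes a mistake if $g_t(x_t)\ne y_t$. We denote by $\MB(\C,\H)$ the least worst-case number of mistakes on finite sequences consistent with a concept in $\C$.

\paragraph{Complexity Measures.}
The Littlestone dimension $\LD=\LD(\C)$ equals $\MB(\C,\{0,1\}^\X)$, and it is at most $\log_2|\C|$ by the Halving algorithm \citep{lit88}. A \emph{Littlestone class} is one with $\LD<\infty$. The \emph{trace} of an instance $x$ on concepts $h_1,\ldots,h_n$ is $\{i:h_i(x)=1\}$. The dual VC dimension $\dvc(\C)$ is the largest $n$ for which some $h_1,\ldots,h_n\in\C$ have every subset of $[n]$ as a trace.

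For $n>k$, a \emph{$k$-star of size $n$} is a sequence $h_1,\ldots,h_n\in\C$ with the following property. For some integers $a,b\ge0$ with $a+b=k$, every subset of $[n]$ with at most $a$ or at least $n-b$ elements is a trace. For $n=k+1$ this includes every subset. Hence
\begin{equation}\label{eq:nostar}
\text{if $\dvc(\C)\le d$, then $\C$ has no $d$-star of size $d+1$.}
\end{equation}

A family $\Es$ of subsets of $[n]$ defines a class $\C_\Es=\{h_1,\ldots,h_n\}$ on the instance space $\Es$, by $h_i(x)=\ind[i\in x]$. Its dual VC dimension is the VC dimension of $\Es$. We use the same notation with $\nats$ in place of $[n]$.

\paragraph{Aggregation Rules.}
Each of the following classes consists of the indicated functions, over all $1\le m\le k$ and all $h_1,\ldots,h_m\in\C$, with repetitions allowed:
\begin{align*}
\Maj(\C^k):&\quad x\mapsto\ind\big[\textstyle\sum_i h_i(x)\ge m/2\big],\\
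\Quota(\C^k):&\quad x\mapsto\ind\big[\textstyle\sum_i h_i(x)\ge q\big],\quad 0\le q\le m+1,\\
\Bool(\C^k):&\quad x\mapsto\phi(h_1(x),\ldots,h_m(x)),\quad \phi:\{0,1\}^m\to\{0,1\}.
\end{align*}
The first is the class used by \citet*{hlm21}. The second includes the two constant functions. We have $\C\subseteq\Maj(\C^k)\subseteq\Quota(\C^k)\subseteq\Bool(\C^k)$. For each of these rules ${\rm R}$, and for $d,k\ge1$, define
\[
\Price_{\rm R}(d,k)=\sup\left\{\frac{\MB(\C,{\rm R}(\C^k))}{\LD(\C)}\ :\ \dvc(\C)\le d,\ 1\le\LD(\C)<\infty\right\}.
\]
This quantity is at least $1$ and is nonincreasing in $k$.

\subsection{Summary of Main Results}

\begin{theorem}\label{thm:first}
\begin{enumerate}
\item[(a)] For every $d\ge2$ there is a Littlestone class with $\dvc\le d$ and $\MB(\C,\Bool(\C^{d-1}))=\infty$.
\item[(b)] For every $d\ge1$, $\Price_\Quota(d,d)$ is finite. As $d\to\infty$, it is at most $\tow(d+O(\log^*d))$.
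\item[(c)] For all integers $j\ge0$ and $d\ge10(j+1)$,
\[
\Price_\Bool(d,d+j)\ge\frac{\tow\big(\lfloor d/(j+1)\rfloor-9\big)}{(d+j)^2}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:second}
Let $d<k\le2d-2$ and $r=\lfloor(2d-k)/2\rfloor$. Then
\[
\Price_\Bool(d,k)\ge\frac1{16d^2}\exp\left(\frac{e^{r^2/d}}{12d}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:majority}
If $k\le2d$, then $\Price_\Maj(d,k)=\infty$. If $k>2d$, let $t=\lceil k/2\rceil$ and $\rho=t/(t-d)$. Then, for universal constants $c,C>0$,
\[
c\,\rho^{-10}\,4^\rho\ \le\ \Price_\Maj(d,k)\ \le\ C\rho^3\,4^\rho .
\]
\end{theorem}

When $k\ge(2+\delta)d$ we have $\rho\le1+2/\delta$, which gives the upper bound in Main Result II. We do not determine the order of $\Price_\Bool(d,k)$ strictly between the two thresholds. For $k=\lfloor3d/2\rfloor$, for instance, our bounds are a double exponential from below and a tower from above.

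\begin{theorem}\label{thm:stars}
For a Littlestone class $\C$ and $k\ge1$, the following are equivalent, where $\C'$ ranges over the non-empty subclasses of $\C$.
\begin{enumerate}
\item[(i)] $\sup_{\C'}\MB(\C',\Quota(\C'^k))<\infty$.
\item[(ii)] $\sup_{\C'}\MB(\C',\Bool(\C'^k))<\infty$.
\item[(iii)] For some $s>k$, the class $\C$ has no $k$-star of size $s$.
\end{enumerate}
\end{theorem}

\subsection{Consequences for Equivalence Queries}

For $\H\supseteq\C$, exact learning of $\C$ by equivalence queries from $\H$ \citep{ang88} takes $\MB(\C,\H)+1$ queries \citep[see][Section 2.4]{hlm21}. Our results therefore carry over. For example, queries that are quota votes of $\dvc$ concepts identify the target in any Littlestone class within a bounded number of queries. That number can be a tower of height $(1-o(1))\dvc$ on a class where $O(\log\dvc)$ queries suffice with majorities of $3\dvc$ concepts.

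\section{From Votes of Large Margin to Small Committees}\label{sec:rounding}

Both of our upper bounds come from rounding the predictors of the following algorithm.

\begin{theorem}[{\citealp*[Section 6]{hlm21}}]\label{thm:hlm}
Let $\C$ be a Littlestone class and $\eps\in(0,1/2)$. There is a deterministic algorithm that selects a finite-support distribution $\pi_t$ on $\C$ before each round $t$, such that on every $\C$-realizable sequence the number of rounds with $\pi_t(h:h(x_t)\ne y_t)>\eps$ is at most $\frac{8\LD}{\eps(1-\eps/8)}\ln\frac8\eps$.
\end{theorem}

Given $\pi$ and $\eps$, call an example $(x,y)$ \emph{safe} if $\pi(h:h(x)\ne y)\le\eps$.

\begin{lemma}\label{lem:round}
Let $\eps\in(0,1/2)$. Suppose that for every finite-support distribution $\pi$ on $\C$, some $g\in\H$ is correct on all safe examples. Then $\MB(\C,\H)\le\frac{9\LD}{\eps}\ln\frac8\eps$.
\end{lemma}
\begin{proof}
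Run the algorithm of Theorem~\ref{thm:hlm}, and on round $t$ predict with the $g$ associated with $\pi_t$. A mistake can occur only on an example that is not safe for $\pi_t$.
\end{proof}

For fixed $\pi$ and $\eps$, and for $y\in\{0,1\}$, let
\[
\F_y=\big\{\{h\in\C:h(x)\ne y\}\ :\ (x,y)\text{ is safe}\big\}.
\]
Every member of $\F_y$ has $\pi$-measure at most $\eps$. Each of the two families has VC dimension at most $\dvc$, since complementing all members of a family preserves its VC dimension. A tuple of concepts is \emph{$y$-covered} if a single member of $\F_y$ contains all its entries. The voters that err on a safe example with label $y$ are $y$-covered, so we seek committees without large covered subsets.

\section{A Characterization of Learnability with $k$ Concepts}\label{sec:stars}

We treat the two directions of Theorem~\ref{thm:stars} separately. The first uses a homogeneous sequence of voters. This is a finite analogue of the use of indiscernible sequences to define types in stability theory \citep{she78}. Let $R_k(m;q)$ be the least $N$ such that every coloring of the $k$-subsets of $[N]$ with $q$ colors has a monochromatic set of size $m$.

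\begin{proposition}\label{prop:quota}
Suppose $s>k$ and $\C$ has no $k$-star of size $s$. Let $N=R_k(s+k;4^k)$ and $\eps=\frac12(N+1)^{-k-1}$. Then $\MB(\C,\Quota(\C^k))\le\frac{9\LD}\eps\ln\frac8\eps$.
\end{proposition}
\begin{proof}
We verify the condition of Lemma~\ref{lem:round}. Fix $\pi$. If $\F_0$ or $\F_1$ is empty, a constant function is correct on all safe examples. Assume that neither is empty.

Draw $h_1,\ldots,h_N$ independently from $\pi$. Say that $T\subseteq[N]$ is $y$-covered if $(h_i)_{i\in T}$ is. For each $y$-covered $T$ with $|T|\le k$, select a covering set $E_{T,y}\in\F_y$ as a function of $(h_i)_{i\in T}$ alone. For $i\notin T$, the probability that $T$ is $y$-covered and $h_i\in E_{T,y}$ is at most $\eps$. There are fewer than $2(N+1)^{k+1}$ triples $(T,y,i)$. We may therefore fix a sample in which
\begin{equation}\label{eq:exact}
\{i\in[N]:h_i\in E_{T,y}\}=T\qquad\text{for every $y$-covered $T$ with $|T|\le k$.}
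\end{equation}

Color each $k$-subset of $[N]$ by recording, for each of its $k$ non-empty initial segments, whether that segment is $0$-covered and whether it is $1$-covered. This uses at most $4^k$ colors. Take a monochromatic set of size $s+k$, and let $Y$ consist of its first $s$ elements. Every subset of $Y$ of size at most $k$ is an initial segment of a $k$-subset of the monochromatic set. Hence whether it is $y$-covered depends only on its size.

Let $a$ be the largest size, at most $k$, of a $0$-covered subset of $Y$. Define $b$ in the same way for $1$-covered subsets. Both are well defined, because the empty set is covered. Subsets of covered sets are covered. So by \eqref{eq:exact}, every subset of $Y$ with at most $a$ or at least $s-b$ elements is a trace on $(h_i)_{i\in Y}$. If $a+b\ge k$, these concepts form a $k$-star of size $s$. Thus $a+b<k$.

Now take any $k$ indices from $Y$, and use the quota $a+1$. On a safe example with label $0$, at most $a$ of these voters say $1$. On a safe example with label $1$, at least $k-b\ge a+1$ of them say $1$. The vote is correct in both cases.
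\end{proof}

The next lemma supplies the adversary for all our lower bounds against Boolean rules.

\begin{lemma}\label{lem:adversary}
Let $\C=\{h_1,\ldots,h_n\}$, and let $a,b\ge0$ satisfy $1\le k=a+b<n$. Call an instance \emph{sparse} if at most $a$ of the $h_i$ say $1$ on it, and \emph{dense} if at most $b$ say $0$. Suppose that for every $k$-set $K\subseteq[n]$ there are a sparse $x$ and a dense $x'$ with $h_i(x)=h_i(x')$ for all $i\in K$. Then
\[
\MB(\C,\Bool(\C^k))\ge\lfloor(n-1)/k\rfloor\ge n/(2k).
\]
With $\nats$ in place of $[n]$, the mistake bound is infinite.
\end{lemma}
\begin{proof}
The learner's predictor $g$ depends only on the concepts indexed by some $k$-set $K$. For the corresponding instances, $g(x)=g(x')$. So $g$ errs on $(x,0)$ or on $(x',1)$, and the adversary presents that example. Each such example rules out at most $k$ indices. The sequence is therefore still realizable after $\lfloor(n-1)/k\rfloor$ rounds, and after any number of rounds if the index set is infinite.
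\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stars}]
Clearly (i) implies (ii). The concepts of a $k$-star satisfy the condition of Lemma~\ref{lem:adversary}: split $K$ into sets $A$ and $B$ of sizes $a$ and $b$, and take instances with traces $A$ and $[n]\setminus B$. So (ii) implies (iii). Finally, (iii) passes to subclasses, and $\LD(\C')\le\LD(\C)$. Hence Proposition~\ref{prop:quota} shows that (iii) implies (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}(b)]
By \eqref{eq:nostar}, Proposition~\ref{prop:quota} applies with $k=d$ and $s=d+1$. Lemma~\ref{lem:ramsey} in the appendix gives $N\le\tow(d+O(\log^*d))$. Since $d<N$, passing from $N$ to $\frac9\eps\ln\frac8\eps$ adds only a constant to the height.
\end{proof}

\section{Lower Bounds for Arbitrary Boolean Rules}\label{sec:lower}

\subsection{From Hypergraphs to Concept Classes}

We need every $k$ concepts to confuse a sparse instance with a dense one, while no $d+1$ concepts are shattered. The following lemma reduces this to a condition on a hypergraph.

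\begin{lemma}\label{lem:hypergraph}
Let $a,b\ge0$ and $r\ge1$, and put $k=a+b\ge1$ and $d=a+r$. Suppose $\B$ is a family of $b$-subsets of $[n]$ such that
\begin{enumerate}
\item[(i)] every $k$-subset of $[n]$ contains a member of $\B$, and
\item[(ii)] every $(d+1)$-subset of $[n]$ contains an $r$-set that lies in no member of $\B$.
\end{enumerate}
Then $\Price_\Bool(d,k)\ge n/(2k^2)$. If (i) and (ii) hold with $\nats$ in place of $[n]$, then some Littlestone class with $\dvc\le d$ has $\MB(\C,\Bool(\C^k))=\infty$.
\end{lemma}
\begin{proof}
We may assume $n>k$. Let $\Es$ consist of all sets of size at most $a$, which are sparse instances, and the complements of the members of $\B$, which are dense. Let $\C=\C_\Es$.

Given a $(d+1)$-set $D$, take $e\subseteq D$ as in (ii). The set $D\setminus e$ has $a+1$ elements, so it is not the intersection of $D$ with a sparse instance. Nor does it equal $D\setminus B$ for $B\in\B$, as that would give $e\subseteq B$. Hence $D$ is not shattered, and $\dvc(\C)\le d$.

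An unrestricted learner can predict $0$ on sparse instances and $1$ on dense ones until its first mistake. At most $k$ concepts then remain, so Halving gives $\LD(\C)\le1+\log_2k\le k$.

Given a $k$-set $K$, take $B\in\B$ inside it. The sparse instance $K\setminus B$ and the dense instance $[n]\setminus B$ agree on $K$. Lemma~\ref{lem:adversary} now gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}(a)]
Apply Lemma~\ref{lem:hypergraph} on $\nats$, with $a=d-1$, $b=0$, $r=1$ and $\B=\{\emptyset\}$.
\end{proof}

\subsection{A Tower at the First Threshold}

We use the classical coloring of shift graphs \citep{eh68}, in the form given by \citet{cv86}. Such colorings were applied to Ramsey lower bounds by \citet*{dlr95}. We include the short proof.

\begin{lemma}\label{lem:shift}
For every $\ell\ge1$ there is $n\ge4\,\tow(\ell)$ and a partition of the $(\ell+1)$-subsets of $[n]$ into \emph{rising} and \emph{falling} sets, such that every $(\ell+8)$-subset of $[n]$ contains sets of both kinds.
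\end{lemma}
\begin{proof}
Let $N_1=8$, $N_{i+1}=2^{N_i/2}$, and $n=N_\ell$. By induction, $N_i\ge4\,\tow(i)$. Call a coloring $\chi$ of the increasing $i$-tuples from $[n]$ \emph{proper} if $\chi(z_1,\ldots,z_i)\ne\chi(z_2,\ldots,z_{i+1})$ whenever $z_1<\cdots<z_{i+1}$. The identity is a proper coloring of $1$-tuples with $N_\ell$ colors.

Suppose $\chi$ is proper and its colors are binary strings of length $m$. Give $(z_1,\ldots,z_{i+1})$ the color $(p,\beta)$, where $p$ is the first position at which $\chi(z_1,\ldots,z_i)$ and $\chi(z_2,\ldots,z_{i+1})$ differ, and $\beta$ is the $p$-th bit of the former. This coloring has $2m$ colors. It is proper, since two consecutive tuples with the same $p$ have different $\beta$. After $\ell-1$ such steps we have a proper coloring $\chi$ of $\ell$-tuples with colors in $[8]$.

Call $z_1<\cdots<z_{\ell+1}$ rising if $\chi(z_1,\ldots,z_\ell)<\chi(z_2,\ldots,z_{\ell+1})$, and falling otherwise. An $(\ell+8)$-set has nine windows of $\ell$ consecutive elements. Adjacent windows have different colors, and nine colors from $[8]$ cannot be strictly monotone. So both kinds occur.
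\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}(c)]
Let $u=j+1$ and $\ell=\lfloor d/u\rfloor-9\ge1$, and take $n$ from Lemma~\ref{lem:shift}. Put
\[
b=u(\ell+2),\qquad r=b-j=u(\ell+1)+1,\qquad a=d-r.
\]
Then $a\ge0$ and $k=a+b=d+j$. Cut each $b$-subset of $[n]$ into $u$ consecutive blocks of size $\ell+2$. Put it in $\B$ if the first $\ell+1$ elements of every block form a rising set. It suffices to check the two conditions of Lemma~\ref{lem:hypergraph}.

A $k$-set contains $u$ consecutive groups of $\ell+9$ elements. From each group take a rising subset of its first $\ell+8$ elements, together with its last element. The union is in $\B$, which proves (i).

A $(d+1)$-set contains $u$ consecutive groups of $\ell+8$ elements, followed by a further element. Let $e$ consist of a falling subset of each group, and that further element. Then $|e|=r$, and for each $0\le i\le j$ the elements of $e$ in positions $i(\ell+1)+1,\ldots,(i+1)(\ell+1)$ form a falling set.

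Suppose $e\subseteq B\in\B$. Let $m_i$ be the number of elements of $B\setminus e$ in the first $i$ blocks of $B$, so that $m_0=0$ and $m_{j+1}=j$. Let $i\in\{0,\ldots,j\}$ be least with $m_{i+1}\le i$. By minimality $m_i\ge i$, and so $m_i=m_{i+1}=i$. Block $i+1$ therefore lies entirely in $e$, starting at position $i(\ell+2)-i+1=i(\ell+1)+1$. Its first $\ell+1$ elements are then both rising and falling. This contradiction proves (ii).
\end{proof}

\subsection{A Double Exponential Below the Second Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Let $a=d-r$ and $b=k-a$. The assumptions give $d\ge3$ and $1\le r<b\le d-r$. Put
\[
p=\frac1{6\binom br},\qquad\mu=p\binom{d+1}r,\qquad n=\lfloor e^{\mu/k}\rfloor .
\]
Then $6\mu\ge(d/b)^r\ge(1-r/d)^{-r}\ge e^{r^2/d}$.

Make each $r$-subset of $[n]$ an \emph{edge} independently with probability $p$. A given $(d+1)$-set contains no edge with probability at most $e^{-\mu}$. The number of edges in a given $k$-set has mean $\mu'=p\binom kr\ge\mu$. By the Chernoff bound, it reaches $6\mu'$ with probability at most $(e^5/6^6)^{\mu'}\le e^{-\mu}$. Since $\binom n{d+1}+\binom nk<n^k\le e^\mu$, there is an outcome in which every $(d+1)$-set contains an edge, and every $k$-set contains fewer than $6\mu'=\binom kr/\binom br$ edges.

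Let $\B$ consist of the $b$-sets that contain no edge. Condition (ii) of Lemma~\ref{lem:hypergraph} holds by taking an edge as the $r$-set. An edge inside a $k$-set $K$ lies in a fraction $\binom br/\binom kr$ of the $b$-subsets of $K$. Hence some $b$-subset of $K$ contains no edge, which is condition (i). The theorem follows from the lemma, using $n\ge\frac12e^{\mu/k}$ and $k\le2d$.
\end{proof}

\section{The Optimal Mistake Bound for Small Majorities}\label{sec:majority}

This section proves Theorem~\ref{thm:majority}. For $k\le2d$, let $\Es$ be the family of subsets of $\nats$ of size at most $d$. Then $\dvc(\C_\Es)=d$ and $\LD(\C_\Es)\le1+\log_2d$, and the adversary described in the introduction forces a mistake on every round.

From now on $k>2d$. We write
\[
t=\lceil k/2\rceil=d+j,\qquad j\ge1,\qquad\rho=t/j.
\]
It is enough to prove the upper bound for $2t-1$ voters and the lower bound for $2t$ voters.

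\subsection{The Upper Bound}

Uniform approximation of $\pi$ is not available with so few voters. We instead bound the probability that slightly more than $d$ random points lie in a common small set. For $j=1$, the fact that this probability tends to $0$ with $\eps$ is a form of the fractional Helly theorem of \citet{mat04}. We need an estimate that loses no factor exponential in $d$. It follows from the double-sampling argument of \citet{vc71}, with a ghost sample chosen to hit the covering set only about $j$ times.

\begin{lemma}\label{lem:cover}
Let $\pi$ be a finite-support distribution. Let $\F$ be a family of VC dimension at most $d$, all of whose members have $\pi$-measure at most $\eps$. The probability $p$ that $t=d+j$ independent samples from $\pi$ lie in a common member of $\F$ is at most $(44\rho^2\eps)^j$.
\end{lemma}
\begin{proof}
Assume $44\rho^2\eps<1$, as otherwise there is nothing to prove. Let $m=\lfloor j/(2\eps)\rfloor$ and $N=t+m$, and note that $N\ge3d$. Draw independent samples $z_1,\ldots,z_N$. Call a $t$-set $T\subseteq[N]$ \emph{special} if, for some $E\in\F$, the set $\{i:z_i\in E\}$ contains $T$ and has at most $t+j$ elements.

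If $z_1,\ldots,z_t$ lie in a common member of $\F$, choose one as a function of these samples. The expected number of other samples in it is at most $j/2$. By Markov's inequality, $[t]$ is therefore special with probability at least $p/2$. By symmetry, the expected number of special sets is at least $\frac p2\binom Nt$.

By Sauer's lemma \citep{sau72}, the number of different sets $\{i:z_i\in E\}$ is at most $\sum_{i\le d}\binom Ni\le2\binom Nd$, where we used $N\ge3d$. Each of them accounts for at most $\binom{t+j}j\le(2e\rho)^j$ special sets. Also,
\[
\frac{\binom Nd}{\binom Nt}=\prod_{i=d+1}^t\frac i{N-i+1}\le\Big(\frac t{m+1}\Big)^j\le(2\rho\eps)^j.
\]
Together these give $p\le4(4e\rho^2\eps)^j\le(44\rho^2\eps)^j$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:majority}]
Let $\eps=4^{-\rho}/(44\rho^2)$, and fix $\pi$. Draw $2t-1$ voters independently from $\pi$. If their majority errs on a safe example with label $y$, then some $t$ of them are $y$-covered. By Lemma~\ref{lem:cover}, the probability that this happens for either label is at most $2\binom{2t-1}t4^{-t}\le\frac12$. Some majority of $2t-1$ concepts is thus correct on all safe examples. Lemma~\ref{lem:round} gives the mistake bound $O(\rho^34^\rho\LD)$.
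\end{proof}

\subsection{The Lower Bound}

Since the price is at least $1$, we may assume that $\rho$ exceeds a large constant. In particular $t\ge\rho$ is large, and $2j\le t\le2d$.

Let $n\ge2t$. A \emph{committee} is a non-empty multiset of at most $2t$ elements of $[n]$; there are at most $(n+1)^{2t}$ of them. We will construct families $\Es$ of subsets of $[n]$ with three properties:
\begin{enumerate}
\item[(A)] $\Es$ has VC dimension at most $d$;
\item[(B)] every committee has at least half of its elements, counted with multiplicity, in some member of $\Es$;
\item[(C)] $[n]$ is not the union of $M$ or fewer members of $\Es$.
\end{enumerate}
Then $\dvc(\C_\Es)\le d$ and $\MB(\C_\Es,\Maj(\C_\Es^{2t}))\ge M$. Indeed, by (B) every majority vote predicts $1$ somewhere, and by (C) any $M$ examples with label $0$ are realizable.

For each committee $W$, fix a $2t$-set $K_W\subseteq[n]$ containing its elements. Call a $t$-subset of $K_W$ \emph{winning} if it contains at least half of $W$. One of any two complementary $t$-subsets is winning, so
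\begin{equation}\label{eq:winning}
\text{each committee has at least }\tfrac12\tbinom{2t}t\ge4^t/(4t)\text{ winning sets.}
\end{equation}

We use two constructions. Close to the threshold we use a random partial Steiner system, as in the work of \citet{rs94} on independent sets in such systems.

\begin{proposition}\label{prop:packing}
For sufficiently large $\rho$, $\Price_\Maj(d,2t)\ge\lfloor10^{-6}\rho^{-9}4^\rho\rfloor/(1+\log_2t)$.
\end{proposition}
\begin{proof}
Let $M=\lfloor10^{-6}\rho^{-9}4^\rho\rfloor\ge2$ and $n=tM+1$. For a $t$-set $T\subseteq[n]$, let $\Gamma(T)$ consist of the $t$-sets sharing at least $d$ elements with $T$, including $T$ itself. Then
\[
|\Gamma(T)|\le\binom tj\binom nj\le\Delta:=(2e^2\rho^2M)^j .
\]
Mark each $t$-set independently with probability $1/\Delta$. Put $T$ in $\Es$ if it is marked and no other member of $\Gamma(T)$ is. This has probability at least $\Delta^{-1}(1-\Delta^{-1})^{\Delta-1}\ge1/(e\Delta)$.

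Property (C) holds because $n>tM$. Shattering a $(d+1)$-set requires one member containing all of it and another containing exactly $d$ of its elements. Distinct members of $\Es$ share fewer than $d$ elements, so (A) holds.

For (B), fix a committee $W$. If $\Gamma(T)$ meets $\Gamma(T')$, then $|T\cap T'|\ge t-2j$. For a given $t$-set $T\subseteq K_W$, at most $\binom{2t}{2j}^2\le(e\rho)^{4j}$ of the $t$-sets $T'\subseteq K_W$ have such an intersection. By \eqref{eq:winning}, we can greedily select at least $4^t/(4t(e\rho)^{4j})$ winning sets whose families $\Gamma(T)$ are pairwise disjoint. They belong to $\Es$ independently. The probability that none does is at most $e^{-\Lambda}$, where
\[
\Lambda=\frac1{4et}\Big(\frac{4^\rho}{2e^6\rho^6M}\Big)^j\ge\frac{(1000\rho^3)^j}{4et}\ge\frac{100j^3\rho^3}{4et}\ge9t^2 .
\]
Since $n+1\le t4^t+2\le e^{3t}$, there are at most $e^{6t^2}$ committees. So (B) holds with positive probability.

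Finally, predicting $0$ until the first mistake leaves at most $t$ concepts, so $\LD(\C_\Es)\le1+\log_2t$.
\end{proof}

Farther from the threshold, the factor $\log t$ is too costly. There we use independent random sets, as in the lower bound for $\eps$-nets of \citet*{kpw92}.

\begin{proposition}\label{prop:random}
Let $\sigma=t/(j+1)$. For sufficiently large $\rho$, $\Price_\Maj(d,2t)\ge2^{-32}\sigma^{-2}4^\sigma$.
\end{proposition}
\begin{proof}
Let $u=j+1\ge2$, so that $t=\sigma u$. Put
\[
\eps=2^{28}\sigma^24^{-\sigma},\qquad n=2^{10t},\qquad m=\big\lceil64t^3(4\eps(1-\eps))^{-t}\big\rceil,\qquad M=\lceil t/\eps\rceil .
\]
As $\sigma\ge\rho/2$ is large, $\eps\sigma\le1/2$. Also $\eps\ge4^{-\sigma}\ge2^{-t}$. Let $\Es$ consist of $m$ independent random subsets of $[n]$, each containing every element independently with probability $\eps$.

\emph{Property (A).} Since $(1-\eps)^\sigma\ge1/2$,
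\[
m\eps^{d-1}\le65t^3\big((4(1-\eps))^\sigma\eps\big)^{-u}\le65\sigma^3u^3(2^{27}\sigma^2)^{-u}\le2^{-42}.
\]
If a $(d+1)$-set is shattered, its $\binom{d+1}2$ subsets of size $d-1$ are cut out by distinct random sets. Using $n\le2^{20d}$, the probability that some $(d+1)$-set is shattered is at most
\[
n^{d+1}(m\eps^{d-1})^{\binom{d+1}2}\le2^{-d(d+1)}.
\]

\emph{Property (B).} By \eqref{eq:winning}, a single random set meets $K_W$ in a winning set with probability at least $(4\eps(1-\eps))^t/(4t)$. So (B) fails with probability at most $(n+1)^{2t}e^{-16t^2}\le e^{-2t^2}$.

\emph{Property (C).} Fix at most $M$ of the random sets. A given element avoids them with probability at least $(1-\eps)^M\ge e^{-2t-1}$. They therefore cover $[n]$ with probability at most $\exp(-ne^{-2t-1})\le\exp(-100^t)$. For large $t$ we have $\ln m\le2t^2$ and $M\le2t2^t$. A union bound over $m^M$ choices shows that (C) fails with probability at most $\exp(4t^32^t-100^t)$.

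The three failure probabilities sum to less than $1$. The resulting class has $\LD\le\log_2n=10t$, so the price is at least $M/(10t)\ge1/(10\eps)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:majority}]
If $\rho\ge\log_2t$, Proposition~\ref{prop:packing} gives $\Omega(\rho^{-10}4^\rho)$. Otherwise,
\[
0\le\rho-\sigma=\frac t{j(j+1)}\le\frac{\rho^2}t\le\frac{(\log_2t)^2}t\le2,
\]
and Proposition~\ref{prop:random} gives $\Omega(\rho^{-2}4^\rho)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aden-Ali et~al.(2024)]{ahlz24}
I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy.
Majority-of-three: The simplest optimal learner? In \emph{COLT}, 2024.

\bibitem[Angluin(1988)]{ang88}
D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2, 1988.

\bibitem[Balc\'azar et~al.(2002)]{bcgs02}
J.~L. Balc\'azar, J.~Castro, D.~Guijarro, and H.-U. Simon.
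The consistency dimension and distribution-dependent learning from queries. \emph{Theoretical Computer Science}, 288, 2002.

\bibitem[Chase and Freitag(2020)]{cf20}
H.~Chase and J.~Freitag. Bounds in query learning. In \emph{COLT}, 2020.

\bibitem[Chase and Mehalel(2026)]{cm26}
Z.~Chase and I.~Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.

\bibitem[Cole and Vishkin(1986)]{cv86}
R.~Cole and U.~Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control}, 70, 1986.

\bibitem[Daskalakis and Golowich(2022)]{dg22}
C.~Daskalakis and N.~Golowich. Fast rates for nonparametric online learning: From realizability to learning in games. In \emph{STOC}, 2022.

\bibitem[Duffus et~al.(1995)Duffus, Lefmann, and R\"odl]{dlr95}
D.~Duffus, H.~Lefmann, and V.~R\"odl. Shift graphs and lower bounds on Ramsey numbers $r_k(l;r)$. \emph{Discrete Mathematics}, 137, 1995.

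\bibitem[Erd\"os and Hajnal(1968)]{eh68}
P.~Erd\"os and A.~Hajnal. On chromatic number of infinite graphs. In \emph{Theory of Graphs (Tihany, 1966)}. Academic Press, 1968.

\bibitem[Erd\"os and Rado(1952)]{er52}
P.~Erd\"os and R.~Rado. Combinatorial theorems on classifications of subsets of a given set. \emph{Proceedings of the London Mathematical Society}, (3) 2, 1952.

\bibitem[Hanneke et~al.(2021)Hanneke, Livni, and Moran]{hlm21}
S.~Hanneke, R.~Livni, and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{COLT}, 2021. arXiv:2102.01646.

\bibitem[Hanneke and Yang(2015)]{hy15}
S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Koml\'os et~al.(1992)Koml\'os, Pach, and Woeginger]{kpw92}
J.~Koml\'os, J.~Pach, and G.~Woeginger. Almost tight bounds for $\eps$-nets. \emph{Discrete \& Computational Geometry}, 7, 1992.

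\bibitem[Littlestone(1988)]{lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem[Matou\v{s}ek(2004)]{mat04}
J.~Matou\v{s}ek. Bounded VC-dimension implies a fractional Helly theorem. \emph{Discrete \& Computational Geometry}, 31, 2004.

\bibitem[Moran and Yehudayoff(2016)]{my16}
S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63, 2016.

\bibitem[Rawal and Zhivotovskiy(2026)]{rz26}
D.~Rawal and N.~Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

\bibitem[R\"odl and \v{S}i\v{n}ajov\'a(1994)]{rs94}
V.~R\"odl and E.~\v{S}i\v{n}ajov\'a. Note on independent sets in Steiner systems. \emph{Random Structures \& Algorithms}, 5, 1994.

\bibitem[Sauer(1972)]{sau72}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13, 1972.

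\bibitem[Shelah(1978)]{she78}
S.~Shelah. \emph{Classification Theory and the Number of Non-Isomorphic Models}. North-Holland, 1978.

\bibitem[Vapnik and Chervonenkis(1971)]{vc71}
V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16, 1971.

\end{thebibliography}

\appendix

\section{A Bound on Hypergraph Ramsey Numbers}

\begin{lemma}\label{lem:ramsey}
For $d\ge2$, $R_d(2d+1;4^d)\le\tow(d+O(\log^*d))$.
\end{lemma}
\begin{proof}
Write $x*y=x^y$, associating to the right. \citet[Theorem 1]{er52} proved that, for $q\ge2$ and $m\ge k\ge2$,
\[
R_k(m;q)\le q*q^{k-1}*q^{k-2}*\cdots*q^2*\big(q(m-k)+1\big),
\]
an expression with $k$ terms. For our parameters, each term is at most $Q=4^{d^2}(2d+1)$. The Ramsey number is thus at most $x_d$, where $x_1=Q$ and $x_{i+1}=Q^{x_i}$. Since $2Qx_{i+1}\le2^{2Qx_i}$, the number $x_d$ is at most the result of applying $z\mapsto2^z$ to $2Q^2$ a total of $d-1$ times. The claim follows because $2Q^2\le\tow(O(\log^*d))$.
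\end{proof}

\end{document}
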